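# The sample complexity of neural networks with small output weights: how the input dimension enters when the transfer function is not monotone

Claude

*Autonomous unpublished manuscript*

## Abstract

Bartlett showed that two-layer networks with a bounded monotone transfer function, arbitrary first-layer weights, and output weights of total magnitude $A$ have fat-shattering dimension at most about $(A/\gamma)^2n$, where $\gamma$ is the margin and $n$ is the input dimension. We study what can replace the factor $n$ when the transfer function $\sigma$ is bounded but not monotone. The fat-shattering dimension of a single unit is always non-decreasing and superadditive in the number of parameters. We show that every positive function $D(n)$ with these properties is attained by a smooth $\sigma$, up to an additive term $O(n\log(n+D(n)))$. If $D(n)\ge n\log_2(n+1)$ and $1\le A/\gamma\le\sqrt n$, the corresponding networks have fat-shattering dimension $\Theta((A/\gamma)^2D(n))$. Thus the sample complexity can be finite in every dimension and grow arbitrarily fast, or it can become infinite at any prescribed dimension. The examples can be made to satisfy $|t\sigma'(t)|\le\omega(|t|)$ for any given positive $\omega$ that tends to infinity. This condition is sharp: if $|t\sigma'(t)|$ is bounded, then the fat-shattering dimension is either infinite at some scale for $n=1$, or $O(n)$ at every fixed scale.

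**Index Terms** — neural networks, fat-shattering dimension, transfer functions, lower bounds, matrix scaling.

## 1 Introduction

Bartlett [2] proved that a two-layer network generalizes well if it classifies the training data with a margin and has small output weights. His result places no restriction on the number of hidden units or on their incoming weights, and the sample size it requires is linear in the input dimension $n$. He also stressed that it asks very little of the transfer function $\sigma$, which need only be bounded and non-decreasing. The VC-dimension, by comparison, can be made infinite by a slight change in $\sigma$ [19].

This paper asks how far the result extends beyond monotone transfer functions. An easy approximation argument extends the linear dependence on $n$ to every continuous $\sigma$ with finite limits at $\pm\infty$. At the other extreme, a single unit with $\sigma(t)=\sin t$ has infinite fat-shattering dimension on the real line. These examples suggest that a transfer function either fails for $n=1$ or gives linear sample complexity for all $n$. We find the exact rate of decay of $\sigma'$ that guarantees this. Informally, the two main results are as follows.

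> Suppose that $\sigma'(t)$ is allowed to decay more slowly than $1/|t|$, by any unbounded factor. Then every superadditive rate of growth in $n$, from $n\log n$ upwards, occurs for some smooth bounded $\sigma$. Also, for every $k$ there is such a $\sigma$ whose networks are learnable with a margin when they have $k$ inputs, but not when they have $k+1$.

> Suppose that $\sigma$ is bounded and $|\sigma'(t)|=O(1/|t|)$. If a unit with one input has finite fat-shattering dimension at every scale, then two-layer networks with $n$ inputs have fat-shattering dimension $O(n)$, for every fixed weight bound and margin.

The first result shows that finiteness alone implies no bound on the growth in $n$. The second extends Bartlett's theorem to functions such as $\sin\ln|t|$, which oscillate forever with constant amplitude.

### 1.1 Outline of the paper

Section 2 constructs transfer functions with a prescribed fat-shattering dimension. Section 3 proves the linear bound, using a structure theorem for the vectors of a low-dimensional subspace. Section 4 gives the consequences for two-layer networks and their misclassification probability. Section 5 lists some open problems.

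## 2 Prescribing the Fat-Shattering Dimension

A class $F$ of real-valued functions *$\gamma$-shatters* $x_1,\dots,x_m$ if there are levels $\rho_1,\dots,\rho_m$ such that, for each $y\in\{-1,1\}^m$, some $f\in F$ has $y_i(f(x_i)-\rho_i)\ge\gamma$ for all $i$. The shattering is *at level zero* if all $\rho_i$ can be $0$. The supremum of such $m$ is $\mathrm{fat}_F(\gamma)$. The pseudodimension $\dim_P(F)$ asks only that the inequalities $f(x_i)\ge\rho_i$ take all $2^m$ combinations of truth values, so $\mathrm{fat}_F(\gamma)\le\dim_P(F)$.

For $\sigma:\mathbb R\to\mathbb R$, let

$$F_n=\{x\mapsto\sigma(w\cdot x+w_0):w\in\mathbb R^n,\ w_0\in\mathbb R\},$$

$$H_{n,A}=\Big\{\sum_{i=1}^N\alpha_if_i:N\in\mathbb N,\ f_i\in F_n,\ \sum_i|\alpha_i|\le A\Big\}.$$

The letters $c$ and $C$ denote positive universal constants, whose values may change. We use the standard fact that $N$ affine functions on $\mathbb R^k$ produce at most

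$$\sum_{i\le k}2^i\binom Ni\le\Big(\frac{2e(N+k)}k\Big)^k\tag{1}$$

sign vectors in $\{-,0,+\}^N$.

**Proposition 1** *For every $\sigma$ and $\gamma>0$, the function $D(n)=\mathrm{fat}_{F_n}(\gamma)$ satisfies*

$$D(n+1)\ge D(n),\qquad D(n+n'+1)\ge D(n)+D(n').\tag{2}$$

**Proof:** For the first inequality, pad the inputs with a zero. For the second, embed shattered sets from $\mathbb R^n$ and $\mathbb R^{n'}$ as $(x,0,0)$ and $(0,x',1)$. The unit with weights $(w,w',w_0'-w_0)$ and offset $w_0$ acts as $(w,w_0)$ on the first set and as $(w',w_0')$ on the second. □

Call $D:\{1,2,\dots\}\to\{1,2,\dots,\infty\}$ *admissible* if it satisfies (2). Examples are $\lfloor n^a\rfloor$ for $a\ge1$, the function $2^n$, and the function that equals $n$ for $n\le k$ and is infinite afterwards. Every finite function is dominated by a finite admissible one. Our first main result is an approximate converse to Proposition 1.

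**Theorem 2** *Let $D$ be admissible, let $t_0>0$, and let $\omega$ be a positive function with $\omega(t)\to\infty$ as $t\to\infty$. There is a $C^\infty$ function $\sigma:\mathbb R\to[-1,1]$ that vanishes on $(-\infty,t_0]$, satisfies $|t\sigma'(t)|\le\omega(t)$ for $t>0$, and has the following properties for every $n$.*

1. *For $0<\gamma\le1$,*
$$D(n)\le\mathrm{fat}_{F_n}(\gamma)\le\dim_P(F_n)\le D(n)+Cn\log_2(n+D(n)).$$
2. *For $0<\gamma\le A$, the class $H_{n,A}$ $\gamma$-shatters at level zero at least $D(n)\min\{n,A^2/(6\gamma^2)\}$ points (arbitrarily many if $D(n)=\infty$).*

For monotone $\sigma$ we have $\dim_P(F_n)\le n+1$; see [12]. The Pfaffian and o-minimal methods of [13] concern functions with finitely many monotone pieces. Sontag [19] gave a smooth sigmoid for which a fixed small network has infinite VC-dimension with one input. Pestov [17] showed that, under fixed input distributions, the sample complexity of that network can grow arbitrarily fast as a function of the accuracy. Results for Lipschitz transfer functions, such as [20], restrict the first-layer weights. Daniely and Granot [5] obtained exponential growth in the dimension with a nonlinearity that acts on a whole layer at once. We know of no earlier scalar transfer function whose fat-shattering dimension is finite at all scales in one dimension and infinite at some scale in the next, or finite in all dimensions with prescribed growth.

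The construction writes every sign pattern into $\sigma$ at the entries of a generic low-rank matrix. The work lies in showing that units of smaller dimension gain little from these entries. We use the algebraic independence of sparse sets of entries, which is familiar from matrix completion [14], together with Kronecker's substitution.

**Definition 3** *A block of dimension $r$ and size $d$ is a complete bipartite graph with two kinds of vertex.*

- *There is a unit vertex $a=(s,h)$ for each $s\in\{-1,1\}^d$ and $h\in\{-1,1\}^r$. It carries variables $u_{a0},\dots,u_{ar}$ and has capacity $r+1$.*
- *There is a point vertex $b=(i,l)$ for each $1\le i\le d$ and $1\le l\le r$. It carries variables $v_{b1},\dots,v_{br}$ and has capacity $r$.*

*The edge $e=(a,b)$ has sign $\chi_e=s_ih_l$ and polynomial*

$$S_e=u_{a0}+\sum_{j=1}^r u_{aj}v_{bj}.$$

*A finite set of edges in a disjoint union of blocks is free if its vertices can be ordered so that the number of its edges having any given vertex as their later endpoint is at most the capacity of that vertex.*

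Subsets of free sets are free. The polynomials of a free set are algebraically independent. To see this, group the edges by their later endpoints, which makes the Jacobian block triangular. Each diagonal block consists of at most $r+1$ vectors $(1,v_b)$ with distinct $b$, or at most $r$ vectors $(u_{a1},\dots,u_{ar})$ with distinct $a$. So the Jacobian generically has full row rank.

For each $r$ with $D(r)<\infty$, take one block of dimension $r$ and size $D(r)$. If $D$ takes the value $\infty$, also take one block of each size $1,2,\dots$ in the least dimension where it does so. Number the blocks $1,2,\dots$. Fix an even $C^\infty$ function $\beta$ that has $\beta(0)=1$, decreases strictly on $[0,1]$, and vanishes on $[1,\infty)$.

**Lemma 4** *Let $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$ be finite families of nonzero real polynomials. We can give real values to the variables of all blocks, and choose numbers $\delta_k\in(0,1)$, so that the following hold. Here, for an edge $e$ of block $k$, $t_e$ is the value of $S_e$ and $I_e=[(1-\delta_k)t_e,(1+\delta_k)t_e]$.*

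1. *The intervals $I_e$ are pairwise disjoint. Those of block $k$ lie beyond $t_0+k$, and $\omega\ge2\|\beta'\|_\infty/\delta_k$ on them.*
2. *For any $r+1$ unit vertices and $r+1$ point vertices of a block of dimension $r$, every matrix with entries in the corresponding intervals is nonsingular.*
3. *Suppose the variables of $P\in\mathcal P_j$ are matched with distinct edges that form a free set and lie in blocks numbered at least $j$. Then $P$ has no zero on the product of the corresponding intervals.*

**Proof:** Let $P$ have degree $g$. Split its variables into $y$ and a nonempty list $z$, and write $P=\sum_\alpha P_\alpha(y)z^\alpha$. Call any nonzero polynomial $\sum_\alpha n_\alpha P_\alpha(y)$, with integers $0\le n_\alpha\le(g+1)^g$, a *descendant* of $P$. There are finitely many descendants, and each has fewer variables than $P$. So we may enlarge the families, keeping them finite and nested, to make them closed under taking descendants.

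We treat the blocks in order. At block $k$, there are finitely many instances of property 3 whose last block is $k$. Consider one of them. Let $z$ be the variables matched with block $k$. The other variables $y$ range over a compact box $Y$ that is already fixed. Let $P^*(y,z)$ be the part of $P$ of highest degree in $z$.

Substitute the polynomials $S_e$ for $z$. By algebraic independence, $P^*(y,S)$ is a nonzero polynomial. In a product of at most $g$ of the $S_e$, every monomial has an integer coefficient between $0$ and $(g+1)^g$. This is because a term of $S_e$ is determined by its $u$-variable, and the monomial contains at most $g$ such variables. Hence each nonzero coefficient of $P^*(y,S)$, viewed as a polynomial in the block variables, is a descendant of $P$. By induction it has no zero on $Y$. (If $y$ is empty, it is a nonzero constant.)

Set the block variables to $\lambda,\lambda^N,\lambda^{N^2},\dots$, with $N$ larger than all degrees involved. Distinct monomials become distinct powers of $\lambda$. For large $\lambda$ the highest power dominates uniformly on $Y$, so $P^*(y,S)\ne0$ there. The differences $S_e-S_{e'}$ and the determinants in property 2 are also nonzero polynomials, so they too are nonzero for large $\lambda$. All the $S_e$ are positive.

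By compactness, there is a $\delta_k>0$ such that none of these quantities vanishes when each $S_e$ is multiplied by any factor in $[1-\delta_k,1+\delta_k]$. Finally, multiply all $u$-variables of the block by $T$, which multiplies every $S_e$ by $T$. If $g'$ is the degree of $P$ in $z$, then

$$P(y,Tz)=T^{g'}\big(P^*(y,z)+O(1/T)\big)$$

uniformly on the compact set in question. Properties 1 and 3 therefore hold for large $T$, and property 2 is unaffected. □

**Proof:** (of Theorem 2) For each $n$ with $D(n)<\infty$, put

$$m=m(n)=D(n)+\lceil C_*n\log_2(n+D(n))\rceil,\qquad q=nm+1,$$

where $C_*$ is a large universal constant. Consider $q\times m$ matrices with entries $w_i\cdot x_j+w_{i0}$, where $w_i,x_j\in\mathbb R^n$. Mark $n+2$ positions in each row. The $q(n+2)$ marked entries are polynomials in only $q(n+1)+nm=q(n+2)-1$ parameters. So for each marking there is a nonzero polynomial that vanishes on the marked entries of all these matrices. Choose one.

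Let $N_j$ be the number of vertices in the first $j$ blocks. Let $\mathcal P_j$ consist of the chosen polynomials for all $n<N_j$ with $D(n)<\infty$. Apply Lemma 4, and define

$$\sigma(t)=\sum_k\ \sum_{e\text{ in block }k}\chi_e\,\beta\Big(\frac{t-t_e}{\delta_kt_e}\Big).$$

By property 1 of the lemma, $\sigma$ is smooth, takes values in $[-1,1]$, vanishes up to $t_0$, and satisfies the derivative bound.

*Lower bounds.* A block of dimension $r\le n$ and size $d$ provides inputs indexed by $(i,l)$ and functions in $F_n$ indexed by $(s,h)$, with values $s_ih_l$. The inputs with $l=1$ are $1$-shattered at level zero. This proves the lower bound in part 1, and it proves part 2 when $D(n)=\infty$.

If $D(n)<\infty$, use the block of dimension $n$ and the inputs with $l\le k$, where

$$k=\min\{n,\max\{1,\lfloor A^2/(3\gamma^2)\rfloor\}\}.$$

Given labels $y_{il}$, draw $h$ uniformly and let $s_i$ be the sign of $\sum_{l\le k}y_{il}h_l$, with $s_i=1$ in case of a tie. By symmetry,

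$$y_{il}\,\mathbb E[s_ih_l]=\frac1k\,\mathbb E|h_1+\dots+h_k|.$$

This equals $1$ for $k=1$, and it is at least $1/\sqrt{3k}$ by comparing second and fourth moments. So $A$ times the average of these units has margin at least $\gamma$ on all $kD(n)$ inputs. Part 2 follows.

*Upper bound.* Suppose that $D(n)<\infty$, and fix $x_1,\dots,x_m\in\mathbb R^n$ and levels $\rho_1,\dots,\rho_m$. Say that a parameter vector $(w,w_0)$ *hits* $e$ at $x_j$ if $w\cdot x_j+w_0\in I_e$. A given parameter vector hits distinct edges at distinct inputs.

Let $j_0$ be least with $N_{j_0}>n$. We grow a set $V$ of vertices. Initially it contains all vertices of the blocks before $j_0$, and all point vertices of the blocks of dimension at most $n$. Thus $|V|\le n+n^2D(n)$.

Given a parameter vector, consider each edge it hits that has an endpoint outside $V$. Assign the edge to its unit vertex if that is outside $V$, and to its point vertex otherwise. Define the *load* of the parameter vector as

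$$\sum_{a\notin V}\min\{\text{capacity of }a,\ \text{number of edges assigned to }a\},$$

where the sum is over vertices of both kinds. While some parameter vector has load at least $n+2$, select $n+2$ of its assigned edges, respecting the capacities, and add their endpoints to $V$.

The edges selected in all rounds form a free set: order the vertices by the round in which they enter $V$, with point vertices first within each round. These edges lie in blocks numbered at least $j_0$. If there were $q$ rounds, the $q$ parameter vectors would give a marked matrix contradicting property 3 of Lemma 4. So the process stops. At that time $|V|\le m^C$, and every parameter vector has load at most $n+1$.

Call a vertex *heavy* for a parameter vector if it is assigned more edges than its capacity. We count the possible sets of heavy vertices.

The heavy unit vertices have dimensions $r_1,r_2,\dots$ with $\sum_i(r_i+1)\le n+1$. There are at most $2^{n+1}$ such sequences. For each, the vertices can be chosen in at most

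$$\prod_i2^{D(r_i)+r_i}\le2^{D(n)+n}$$

ways, by (2). All neighbours of these vertices are in $V$.

A heavy point vertex lies outside $V$, so its block has dimension at least $n+1$. The bound on the load shows that this dimension is exactly $n+1$, and that there is at most one such vertex. It is assigned at least $n+2$ edges, all leading to unit vertices in $V$. Record $n+2$ of these unit vertices, together with the inputs at which the edges are hit. If $n+2$ different point vertices had the same record, their parameter vectors would give a square matrix of order $n+2$ that is nonsingular by property 2. But its entries have the form $w_i\cdot x_j+w_{i0}$, so its rank is at most $n+1$. Hence at most $(n+1)(m|V|)^{n+2}$ point vertices are ever heavy.

Now fix the set of heavy vertices. All but at most $n+1$ of the edges hit have both endpoints in $V$ or in this set, so they belong to a fixed list of at most $m^C$ edges. For the remaining edges, fix their number and signs, and treat the centres and half-widths of their intervals as additional real parameters. Since $\beta$ is even and decreasing on $[0,\infty)$, the truth values of

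$$\sigma(w\cdot x_j+w_0)\ge\rho_j,\qquad j=1,\dots,m,$$

are determined by the signs of at most four affine functions of the parameters for each input and interval. There are at most $3(n+1)$ parameters, so (1) gives at most $m^{Cn}$ outcomes.

In total there are at most $2^{D(n)}m^{Cn}$ outcomes, with $C$ independent of $C_*$. Also

$$\log_2m\le(2+\log_2(C_*+2))\log_2(n+D(n)).$$

For large $C_*$ the number of outcomes is therefore less than $2^m$, and $\dim_P(F_n)<m$. □

## 3 Linear Bounds on the Fat-Shattering Dimension

We now show that $\omega$ cannot be replaced by a constant. Suppose that, for some $L>0$,

$$|\sigma(e^st)-\sigma(t)|\le L|s|\qquad\text{for all }s,t\in\mathbb R.\tag{3}$$

For differentiable $\sigma$ this says that $|t\sigma'(t)|\le L$. Let $G=\{\xi\mapsto\sigma(z\xi):z\in\mathbb R\}$ be the class of units with one input and no offset. The second main result says that $G$ controls every dimension.

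**Theorem 5** *If $\sigma$ satisfies (3), then for all $n\ge1$ and $\gamma>0$,*

$$n\,\mathrm{fat}_G(\gamma)\le\mathrm{fat}_{F_n}(\gamma)\le Cn\big(\mathrm{fat}_G(\gamma/2)+\log_2(2+L/\gamma)\big).$$

The closest earlier result we know is qualitative. Günaydın and Hieronymi [11] proved that the real field with a predicate for the powers of two is dependent. This gives finite VC-dimension for certain units that are periodic in $\log|t|$, without a linear bound in $n$. Theorem 5 assumes neither periodicity nor definability.

The proof shows that, for a large share of any given parameter vectors and on most of the sample, an affine function with $p$ parameters acts like $2p$ separate scalar multipliers. Several ingredients are borrowed. Bases of maximal volume are standard; see [10]. The picture of a subspace as a union of such simple pieces comes from tropical geometry [18], as does the device of recording only column multiplicities [6]. The determinant potential below is of the kind used by Barthe [1] and Forster [9]. The integral in Lemma 6 is a device from the study of remainder terms in quantum entropy inequalities; see [4].

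### 3.1 Scalings of a matrix

**Lemma 6** *Let $U$ have orthonormal columns, let $\Pi=UU^T$, and let $h=\mathrm{diag}(h_a)$ be real. Then*

$$\ln\det(U^Te^hU)-\mathrm{tr}(U^ThU)\ge\frac12\sum_{a,b}\Pi_{ab}^2\big(|h_a-h_b|-2\big).$$

**Proof:** Put $R=(e^h+tI)^{-1}$. Since $\ln x=\int_0^\infty\big((1+t)^{-1}-(x+t)^{-1}\big)dt$, the left side equals

$$\int_0^\infty\mathrm{tr}\big[U^TRU-(U^TR^{-1}U)^{-1}\big]\,dt.$$

Write $R$ in blocks with respect to the range of $U$ and its orthogonal complement. By the Schur complement formula, the integrand is $\mathrm{tr}(R_{12}R_{22}^{-1}R_{21})$. As $R_{22}\preceq t^{-1}I$, this is at least

$$t\|R_{12}\|_F^2=\frac t2\sum_{a,b}\Pi_{ab}^2\Big(\frac1{e^{h_a}+t}-\frac1{e^{h_b}+t}\Big)^2.$$

Finally, for distinct $x,y>0$,

$$\int_0^\infty t\Big(\frac1{x+t}-\frac1{y+t}\Big)^2dt=\frac{x+y}{x-y}\ln\frac xy-2\ge\Big|\ln\frac xy\Big|-2.$$

□

For an invertible $N\times N$ matrix $M$ with singular values $s_l$, define

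$$\Psi(M)=\sum_l\ln(s_l+1/s_l)=\ln\det(I+M^TM)-\ln|\det M|\ge0.$$

Regard the row and column indices as disjoint sets. For a real vector $f$ indexed by their union, let $M^f_{ij}=M_{ij}e^{f_j-f_i}$. The next lemma says that, among scalings that keep $\Psi$ small, the factor of a typical row stays close to the factor of one fixed column.

**Lemma 7** *Let $\Lambda\ge1$ and $0<\delta<1$. Let $f$ be a random vector with finitely many values, all satisfying $\Psi(M^f)\le\Lambda N$. There are a map $\pi$ from rows to columns and numbers $\zeta_i$ such that, with probability at least $1/2$, all but at most $2\delta N$ rows satisfy*

$$|f_i-f_{\pi(i)}-\zeta_i|\le(4\Lambda/\delta)e^{2\Lambda/\delta}.$$

**Proof:** Let $Y$ be the $2N\times N$ matrix obtained by placing $I$ above $M$. Its rows correspond to the columns and then the rows of $M$. Viewing $f$ as a diagonal matrix, we have

$$\psi(f):=\Psi(M^f)=\ln\det(Y^Te^{-2f}Y)+\sum_af_a-\ln|\det M|.$$

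Let $\varphi$ minimize $\psi$ on the convex hull of the values of $f$. Let the columns of $U$ be an orthonormal basis for the range of $e^{-\varphi}Y$, and put $\Pi=UU^T$. For $g=f-\varphi$,

$$\psi(f)-\psi(\varphi)=\ln\det(U^Te^{-2g}U)+\sum_ag_a.$$

The derivative of $\psi$ at $\varphi$ in the direction $g$ is $\sum_ag_a-2\,\mathrm{tr}(U^TgU)$, and it is nonnegative by minimality. Apply Lemma 6 with $h=-2g$, and use $\sum_{a,b}\Pi_{ab}^2=N$. This gives

$$\sum_{a,b}\Pi_{ab}^2|g_a-g_b|\le\psi(f)-\psi(\varphi)+N\le2\Lambda N.\tag{4}$$

For a row $i$, let $\mu_i=\sum_j\Pi_{ij}^2\le1$, with the sum over columns $j$. The row-by-column block of $\Pi$ is $M^\varphi(I+(M^\varphi)^TM^\varphi)^{-1}$. Its singular values are $(s_l+1/s_l)^{-1}$, where the $s_l$ are those of $M^\varphi$. Concavity of the logarithm gives

$$\sum_i\ln(1/\mu_i)\le2\psi(\varphi)\le2\Lambda N.$$

So all but at most $\delta N$ rows have $\mu_i\ge e^{-2\Lambda/\delta}$.

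For each of these rows, choose $\pi(i)=j$ with probability $\Pi_{ij}^2/\mu_i$, independently of $f$. Define $\pi$ arbitrarily elsewhere. By (4), the sum of $|g_i-g_{\pi(i)}|$ over these rows has expectation at most $2\Lambda Ne^{2\Lambda/\delta}$. Fix a $\pi$ for which the expectation over $f$ obeys this bound. With probability at least $1/2$ the sum is at most twice the bound, and then at most $\delta N$ terms exceed $(4\Lambda/\delta)e^{2\Lambda/\delta}$. Take $\zeta_i=\varphi_i-\varphi_{\pi(i)}$. □

### 3.2 Vectors in a subspace

**Definition 8** *A split subspace of $\mathbb R^I$ with $g$ groups is a set of the form $\{(\xi_iz_{j(i)})_{i\in I}:z\in\mathbb R^g\}$, for fixed nonzero numbers $\xi_i$ and a fixed map $j:I\to\{1,\dots,g\}$.*

**Theorem 9** *There is a universal constant $C_0$ with the following property. Let $|X|\le m$, and let $E\subseteq\mathbb R^X$ be a subspace of dimension at most $p\le m$. Let $v$ be a random vector taking finitely many values in $E$, none with a zero coordinate. Put $b=C_0m^{2/3}p^{1/3}$. Then there are a set $I\subseteq X$ with $|X\setminus I|\le b$ and a split subspace $T\subseteq\mathbb R^I$ with at most $2p$ groups such that*

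$$\Pr\big(\exists u\in T\ \ \forall i\in I:\ 1\le v_i/u_i\le2\big)\ge2^{-b}.$$

**Proof:** We use induction on $p$, with $m$ fixed. If $p=0$ then $X$ is empty. We may assume that $\dim E=p$. We may also assume that $K=m/p>4$, since otherwise $I=\emptyset$ works when $C_0\ge2$. Set

$$\delta=K^{-1/2},\qquad k=\max\{1,\lfloor\delta p/8\rfloor\}\ge\delta p/16,\qquad\theta=\delta^2/500.$$

We call the elements of $X$ rows. To *fix* a function of $v$ that has at most $2^a$ values means to condition on its most likely value. This event has probability at least $2^{-a}$, and we say that it *costs* $a$ bits.

*Step 1: a basis.* Let $x_i$ be the $i$th coordinate functional on $E$. Choose a set $B$ of $p$ rows that maximizes $|\det(x_j/v_j)_{j\in B}|$, and fix $B$ at a cost of $O(p\log K)$ bits. Write $x_i=\sum_{j\in B}c_{ij}x_j$, and define

$$\Gamma_{ij}=c_{ij}v_j/v_i.$$

Every row of $\Gamma$ sums to $1$. Every square minor of $\Gamma$ has magnitude at most $1$, since it is, up to sign, the ratio of another determinant to the maximal one.

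*Step 2: rows with small minors.* Suppose that $R$ is a set of at least $\delta m$ rows, and that all $k\times k$ minors of the submatrix $\Gamma_R$ have magnitude less than $\theta^k$. By the Cauchy–Binet formula, the $k$th singular value $s_k$ of $\Gamma_R$ satisfies $s_k^{2k}\le\binom mk\binom pk\theta^{2k}$. Hence $s_k^2\le e^2\theta^2mp/k^2$.

Consider the vectors $\alpha\in[0,p/k]^B$ such that $\sum_j\alpha_j=p$ and $\alpha-\mathbf1$ is orthogonal to the first $k-1$ right singular vectors of $\Gamma_R$. They form a polytope that contains $\mathbf1$. A vertex $\alpha$ has at most $k$ coordinates strictly between $0$ and $p/k$, and at most $k$ equal to $p/k$. So its support has size at most $2k$. Also $\|\alpha-\mathbf1\|^2\le p^2/k$, and therefore

$$\|\Gamma_R\alpha-\mathbf1\|^2\le e^2\theta^2m(p/k)^3\le\delta m/8.$$

The vector $v'\in E$ defined by $v'_i=\sum_jc_{ij}\alpha_jv_j$ has $v'_i/v_i=(\Gamma\alpha)_i$. Thus $v_i'/v_i\in[1/2,3/2]$ on at least $\delta m/2$ rows of $R$.

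As long as the remaining rows contain such a set $R$, construct $v'$ and remove all remaining rows with $v'_i/v_i\in[1/2,3/2]$. There are at most $2/\delta$ rounds. If $\delta p<8$ there are none, because then $k=1$ and each row has an entry of magnitude at least $1/p>\theta$.

Fix the number of rounds and, for each round, the support of $\alpha$ and the set of rows removed. The support costs at most $p$ bits. Given the earlier rounds, the removed set is determined by the signs of at most $3m$ linear functions of $(v,v')\in E\times E$. By (1), the total cost is $O(p\delta^{-1}\log K)$.

Let $X_1$ be the set of removed rows. For $i\in X_1$, let $v''_i$ be the value of $v'_i$ in the round that removed $i$. Then $v''$ has no zero coordinates and lies in a fixed subspace. If $X_1$ is nonempty, the dimension of this subspace is at most $4k/\delta\le p/2$. Apply the induction hypothesis to $v''$, and condition on the event it provides. This costs at most $2^{-1/3}b$ bits and discards at most $2^{-1/3}b$ rows. On the other rows of $X_1$ we have $v_i/u_i\in[2/3,4]$, where $u$ lies in a fixed split subspace with at most $p$ groups.

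*Step 3: rows with large minors.* By the stopping rule, we can repeatedly extract from $X\setminus X_1$ disjoint sets $R_1,R_2,\dots$ of $k$ rows, with sets $J_1,J_2,\dots\subseteq B$ of $k$ columns, such that

$$|\det\Gamma_{R_lJ_l}|\ge\theta^k.$$

We continue until fewer than $\delta m$ rows remain. Fix this remainder, at a cost of $O(\delta m\log(e/\delta))$ bits, and discard it. This fixes $X_2=\bigcup_lR_l$. Put $N=|X_2|$, and skip the rest of this step if $N=0$.

Fix the multiplicities $n_j=|\{l:j\in J_l\}|$ for $j\in B$. Their sum is at most $m$, so this costs $O(p\log K)$ bits. Now

$$\prod_l|\det\Gamma_{R_lJ_l}|=\Big(\prod_l|\det c_{R_lJ_l}|\Big)\cdot\frac{\prod_{j\in B}|v_j|^{n_j}}{\prod_{i\in X_2}|v_i|}.$$

The first factor depends only on the system of sets $(R_l,J_l)$, and the second depends only on $v$. Among the systems produced by the remaining values of $v$, choose one with the largest first factor. For this single system, the product is at least $\theta^N$ for *every* remaining $v$.

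Let $M$ be the block diagonal matrix with blocks $c_{R_lJ_l}$. Its columns are copies of elements of $B$. Give row $i$ the value $f_i=\ln|v_i|$, and give each copy of column $j$ the value $\ln|v_j|$. Up to the signs of rows and columns, the blocks of $M^f$ are the matrices $\Gamma_{R_lJ_l}$. Their minors have magnitude at most $1$, so the Cauchy–Binet formula gives $\det(I+(M^f)^TM^f)\le4^N$. Therefore $\Psi(M^f)\le\Lambda N$, with $\Lambda=\ln(4/\theta)$.

Apply Lemma 7 and condition on its event, at a cost of one bit. For $i\in X_2$, put $u_i=e^{\zeta_i}v_j$, where $\pi(i)$ is a copy of $j\in B$. This vector lies in a fixed split subspace with at most $p$ groups. On all but $2\delta m$ rows of $X_2$,

$$\big|\ln|v_i/u_i|\big|\le\Lambda':=(4\Lambda/\delta)e^{2\Lambda/\delta}.$$

*Step 4: correcting the ratios.* Combine the two split subspaces into one with at most $2p$ groups. For every retained row, fix the position of $v_i/u_i$ relative to the numbers $\pm2^l$ with $|l|\le2\Lambda'+1$. The pair $(v,u)$ ranges over a fixed space of dimension at most $3p$. By (1), the cost is

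$$O(p\log(K\Lambda'))=O(p\delta^{-1}\log K).$$

Discard the at most $2\delta m$ rows for which $|v_i/u_i|$ is outside the range of these powers of two. For each other row, multiply $\xi_i$ by the appropriate $\pm2^l$, so that $1\le v_i/u_i\le2$.

Apart from the induction hypothesis, we have spent $O(mK^{-1/2}\log K)$ bits and discarded at most $3\delta m$ rows. Both quantities are at most $C_1mK^{-1/3}=C_1m^{2/3}p^{1/3}$, for a universal $C_1$ independent of $C_0$. The induction is complete if $C_0(1-2^{-1/3})\ge C_1$. □

### 3.3 Single units

**Proof:** (of Theorem 5) For the lower bound, place a set shattered by $G$ on each of the $n$ coordinate axes.

For the upper bound, assume that $d=\mathrm{fat}_G(\gamma/2)$ is finite. Put

$$p=n+1,\qquad\eta=\min\{1,\gamma/(2L)\},\qquad Q=2p\big(d+\log_2(2/\eta)\big).$$

Suppose that $F_n$ $\gamma$-shatters $x_1,\dots,x_m$, with $m\ge Q$. Choose one unit for each sign pattern, draw the pattern uniformly, and let $v_i=w\cdot x_i+w_0$. The vector $v$ lies in a subspace of dimension at most $p$.

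Fix the set of zero coordinates of $v$. On this set the sign pattern is then constant. Apply Theorem 9 to the other coordinates, and condition on its event. Next, as in Step 4, fix the position of each ratio $v_i/u_i$ relative to the powers of $e^\eta$ in $[1,2]$, and adjust the $\xi_i$ so that $1\le v_i/u_i\le e^\eta$. The total cost is at most $b+Cp\log_2(2m/(p\eta))$ bits. By (3), for all $i\in I$,

$$|\sigma(v_i)-\sigma(\xi_iz_{j(i)})|\le\gamma/2.$$

If the remaining sign patterns shatter a subset of $I$, then within each group the corresponding numbers $\xi_i$ are $\gamma/2$-shattered by $G$. So these patterns have VC-dimension at most $2pd\le Q$ on $I$. By Sauer's lemma they have at most $(em/Q)^Q$ restrictions to $I$, and they have at most $2^b$ restrictions to the discarded coordinates. Hence

$$m\le2b+Cp\log_2\frac{2m}{p\eta}+Q\log_2\frac{em}Q.$$

With $x=m/Q$, this gives $x\le2C_0x^{2/3}+C(1+\log_2x)$. Thus $x$ is bounded by a universal constant. □

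The logarithmic term in Theorem 5 is necessary, as the first example below shows. The second shows that (3) alone does not make the dimension finite, even for a function that oscillates more slowly than the first.

**Corollary 10**

1. *Let $\sigma(t)=\sin(L\ln|t|)$, with $\sigma(0)=0$. Then $\mathrm{fat}_{F_n}(\gamma)\le Cn\log_2(2+L/\gamma)$ for all $\gamma>0$, and $\mathrm{fat}_{F_n}(1/4)\ge n\lfloor\log_{16}(L/80)\rfloor$.*
2. *The function $\sigma(t)=\sin\sqrt{\ln(e+|t|)}$ satisfies (3) and has $\mathrm{fat}_G(1/4)=\infty$.*

**Proof:** For any signs $y_1,\dots,y_q$, every interval of length $2\pi$ contains a $\theta$ with $y_l\sin(4^l\theta)\ge1/2$ for all $l$. This follows by choosing nested intervals of lengths $(2\pi/3)4^{-l}$.

In part 1, $G$ lies in a two-dimensional vector space, so Theorem 5 gives the upper bound. For the lower bound, use the inputs $4^le_j$, where $e_j$ is a coordinate vector and $1\le l\le q$. Use offset $1$ and weights $\theta_j/L$ with $\theta_j\in[0,2\pi]$. If $16^q\le L/80$, then $L\ln(1+4^l\theta_j/L)$ is within $1/4$ of $4^l\theta_j$.

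In part 2, differentiation gives (3). Use the inputs $\xi_l=\exp(4^lN)$ for $l\le q$. Given $\theta\in[2\pi,4\pi]$, take $z=\exp(a^2)$, where $a$ is a multiple of $2\pi$ nearest to $N/(2\theta)$. As $N\to\infty$,

$$\sqrt{\ln(e+z\xi_l)}=a+4^l\theta+o(1).$$

So these $q$ inputs are $1/4$-shattered for large $N$, and $q$ is arbitrary. □

## 4 Discussion

To pass from units to networks we use Rademacher averages, as in [15, 3]. Let

$$R_m(F)=\sup_{x_1,\dots,x_m}\mathbb E\sup_{f\in F}\Big|\frac1m\sum_i\varepsilon_if(x_i)\Big|,$$

with independent uniform signs $\varepsilon_i$. If $H_{n,A}$ $\gamma$-shatters $m$ points, then averaging over the sign patterns gives

$$\gamma\le A\,R_m(F_n).\tag{5}$$

Mendelson and Vershynin [16] proved that a class $F$ of $[-1,1]$-valued functions has $L_2(\mu)$ covering numbers at most $(2/\epsilon)^{C\,\mathrm{fat}_F(c\epsilon)}$, for every probability measure $\mu$ and $0<\epsilon<1$. Dudley's chaining bound [7] then gives, for $0<\alpha<1$,

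$$R_m(F)\le C\alpha+\frac C{\sqrt m}\int_\alpha^1\sqrt{(1+\mathrm{fat}_F(c\epsilon))\ln(2/\epsilon)}\,d\epsilon.\tag{6}$$

**Theorem 11**

1. *Let $\sigma$ be as in Theorem 2. If $n\log_2(n+1)\le D(n)<\infty$ and $1\le A/\gamma\le\sqrt n$, then*
$$\frac{A^2D(n)}{6\gamma^2}\le\mathrm{fat}_{H_{n,A}}(\gamma)\le\frac{CA^2D(n)}{\gamma^2}.$$
*The upper bound holds without the restriction $A/\gamma\le\sqrt n$. For every $n$ and $0<\gamma\le A$, the dimension is finite if and only if $D(n)$ is finite.*
2. *Let $\sigma:\mathbb R\to[-1,1]$ satisfy (3). Either $\mathrm{fat}_{H_{1,1}}(\gamma)=\infty$ for some $\gamma>0$, or*
$$\mathrm{fat}_{H_{n,A}}(\gamma)\le\kappa n$$
*for all $n$ and $0<\gamma\le A$, where $\kappa$ is finite and depends only on $\sigma$ and $A/\gamma$.*

**Proof:** In part 1, (6) gives $R_m(F_n)\le C\sqrt{\dim_P(F_n)/m}$. If $D(n)\ge n\log_2(n+1)$, then Theorem 2 gives $\dim_P(F_n)\le CD(n)$. The claims follow from (5) and Theorem 2.

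In part 2, if the first alternative fails, then $\mathrm{fat}_G$ is finite at every scale. Take $\alpha$ to be a small constant times $\gamma/A$ in (6), and apply Theorem 5 and (5). □

Both parts translate into sample sizes. Let $\mathrm{er}_P(h)$ be the misclassification probability, and let $\hat{\mathrm{er}}^\gamma_z(h)$ be the fraction of $m\ge2$ independent training examples on which $h$ has margin less than $\gamma$. By [2, Theorem 2], for $0<\delta<1/2$, with probability at least $1-\delta$ every $h\in H_{n,A}$ has

$$\mathrm{er}_P(h)\le\hat{\mathrm{er}}^\gamma_z(h)+C\sqrt{\frac{\mathrm{fat}_{H_{n,A}}(\gamma/16)\ln^2m+\ln(1/\delta)}m}.$$

Conversely, suppose that $d\ge2$ points are $\gamma$-shattered at level zero. By [8], any algorithm that attains error $\epsilon\le1/8$ with probability $0.99$, on all distributions separated by the class with margin $\gamma$, needs at least $(d-1)/(32\epsilon)$ examples. So under the conditions of Theorem 11, part 1, and at a fixed small accuracy, the sample complexity is $(A/\gamma)^2D(n)$ up to logarithmic factors. The lower bound applies to every learning algorithm.

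The same growth rates occur for analytic functions close to the standard sigmoid.

**Corollary 12** *Let $D$ be admissible, with $D(n)\ge n\log_2(n+1)$ for all $n$, and let $0<\epsilon<1$. There is a real-analytic $\tilde\sigma$ with $\|\tilde\sigma-\tanh\|_\infty\le2\epsilon$ whose networks satisfy*

$$D(n)\le\mathrm{fat}_{H_{n,A}}(\gamma)\le C(A/\gamma)^2D(n)$$

*for all $n$ and all $0<\gamma\le\epsilon A/2$.*

**Proof:** Take $\sigma$ from Theorem 2, with $\tanh t_0\ge1-\epsilon/4$. Whitney's theorem [21] says that a $C^1$ function on $\mathbb R$ and its derivative can be approximated by an analytic function and its derivative, within any positive continuous error bound. So there is an analytic $\tilde\sigma=\tanh+\epsilon\sigma+g$ with $|g(t)|,|g'(t)|\le(\epsilon/4)e^{-t^2}$.

We have $\chi_e(\tilde\sigma(t_e)-1)\ge\epsilon/2$ for every edge, which gives the lower bound. The function $\tanh+g$ is a difference of two monotone functions bounded by a universal constant, and each of these defines a class of pseudodimension at most $n+1$. The upper bound follows from (5), (6), and the subadditivity of $R_m$. □

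Some restriction on $\gamma$ is needed here. For $\gamma\ge4\epsilon A$, each network is within $\gamma/2$ of a tanh network, so the linear bound applies. Bartlett's bound therefore survives perturbations of the transfer function that are small compared with $\gamma/A$. Perturbations larger by a constant factor can produce any admissible rate from $n\log n$ upwards.

## 5 Further Work

Theorem 2 does not distinguish growth rates between $n$ and $n\log n$. We do not know whether every admissible rate in this range occurs, up to a constant factor.

The transfer functions in Theorem 2 are constructed for the purpose. It would be interesting to know whether a bounded function given by a simple formula can have finite but superlinear fat-shattering dimension. By Theorem 5, if its dimension is finite at all scales, such a function must violate (3).

The exponent in Theorem 9 has not been optimized. A natural question is whether $b=O(p\log(2m/p))$ suffices.
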